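\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{example}{\textbf{Example}}
\newcommand{\bld}[1]{\boldsymbol{#1}}
\newcommand{\RR}{\mathbb R}
\newcommand{\env}{^{\star\star}}
\newcommand{\Div}{\operatorname{Div}}
\newcommand{\Alt}{\operatorname{Alt}}
\newcommand{\Def}{\operatorname{Def}}
\newcommand{\Newt}{\operatorname{Newt}}
\newcommand{\ENewt}{\operatorname{ENewt}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\AEXP}{\mathrm{AEXP(poly)}}

\title{The Power of Tropical Polynomial Division: Characterization, Complexity and Application to Neural Networks}
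\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tropical polynomial division has been proposed as a tool for simplifying ReLU networks. This paper determines how much it can simplify. We study programs that build a tropical polynomial from $0$, $1$ and the variables by maxima, sums, and quotients in the sense of Kordonis and Maragos. For every polynomial with rational coefficients in a fixed number of variables, we characterize the size of its shortest program up to a constant factor. It is a resource-bounded Kolmogorov complexity of the set of terms, plus the logarithm of the largest coefficient. In any number of variables, a polynomial with coefficients of at most exponential magnitude has a short program exactly when it has a short definition in the first-order theory of real addition. Evaluating programs is PSPACE-complete in one variable. In two variables it is already as hard as that entire theory, and so provably needs exponential time. As applications, division matches the code length of any compression scheme for ReLU networks, up to a constant factor and an explicit overhead. It also approximates every efficiently computable Lipschitz convex function within $\varepsilon$ using $O(\log\log(1/\varepsilon))$ operations. For strongly convex functions this is optimal, and exponentially smaller than the size of any ReLU network.
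\end{abstract}

\section{Introduction}

In tropical geometry, polynomials are evaluated with the maximum in place of addition and with addition in place of multiplication \cite{MS}. The resulting functions are convex and piecewise linear. Their differences are the functions computed by ReLU networks, and this fact has brought tropical methods into machine learning \cite{ZNL,MCT}.

One of these methods is division. Smyrnis and Maragos \cite{SM} used a division of polynomials with integer slopes to make networks smaller. Kordonis and Maragos \cite{KM} defined division with remainder for real coefficients and proved that the quotient of $p$ by $d$ is the convex bi-conjugate of $p-d$. They gave an exponential exact algorithm, and approximate algorithms for composite polynomials, which are built from simpler ones by sums and maxima. Their work suggests two basic questions. Which functions have short descriptions once division is available? How hard is it to compute with such descriptions?

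Much more is known about \emph{exact} division, where $p-d$ is already convex. Divisibility and minimal representations are studied in \cite{Gri,Cro,TW}. Circuits with maxima and sums need exponential size for many natural polynomials \cite{JS}, and exact division can shorten them exponentially \cite{FGK}. Kolman, Kore\v cek and Tiwary \cite{KKT} recently showed that, for integral polytopes, circuits with maxima, sums and subtraction capture polynomial-time optimization. They report concurrent proofs by Barez and by Black, Hertrich, Kober, Loho and Stargalla. For division with remainder, the closest results we know are NP-hardness statements for a single intersection or Minkowski difference of polytopes \cite{Tiw,YZJO}. There is a classical analogue: division with remainder lets unit-cost integer arithmetic simulate polynomial space \cite{BMS}.

\textit{Contribution:} We answer both questions. Theorem~\ref{thm:main} characterizes the least number of maxima, sums and quotients needed to build a given tropical polynomial. In a fixed dimension, the characterization is tight up to a constant factor for each individual polynomial. It also shows that these three operations are as succinct as arbitrary quantified formulas of linear arithmetic, although they never leave the class of convex functions. Theorem~\ref{thm:complexity} gives the exact complexity of evaluation for every number of variables. We deduce an unconditional exponential separation from exact division and from ReLU networks, a universal compression bound, and an optimal approximation rate. The main new tool is a way to store a doubly exponentially large set of integers in the slopes of one convex function, and to operate on it with a constant number of divisions in the plane.

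Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} states the characterization, and Section~\ref{sec:construction} describes the construction behind it. Section~\ref{sec:complexity} treats complexity, and Section~\ref{sec:nn} treats neural networks. All proofs are collected in the Appendix.

\section{Preliminaries and Notation}
\label{sec:prelim}

We write $\vee$ for the maximum, $\wedge$ for the minimum, and $[m]=\{0,\dots,m-1\}$. Logarithms have base two. A \emph{tropical polynomial} is a function
$$p(\bld x)=\bigvee_{i=1}^{m}(\bld a_i^T\bld x+b_i),\qquad \bld x\in\RR^n.$$
Its \emph{terms} are the pairs $(\bld a_i,b_i)$ of its unique irredundant representation, and $\|p\|$ is the largest absolute value of an entry of a term. It is \emph{homogeneous} if all its terms have $b_i=0$. The convex hulls of the $\bld a_i$ and of the $(\bld a_i,b_i)$ are denoted by $\Newt(p)$ and $\ENewt(p)$. A \emph{tropical rational function} is a difference of two tropical polynomials.

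Let $\mathcal M(f)$ be the set of affine minorants of $f$, that is, of pairs $(\bld a,b)$ with $\bld a^T\bld x+b\le f(\bld x)$ for all $\bld x$. Their supremum is the bi-conjugate $f\env$. For a tropical polynomial,
\begin{equation}
\mathcal M(p)=\ENewt(p)+\big(\{\bld 0\}\times(-\infty,0]\big).
\label{eq:minorants}
\end{equation}
The \emph{quotient} $Q(p,d)$ is the largest tropical polynomial $q$ with $q+d\le p$. By \cite[Proposition 2]{KM},
$$Q(p,d)=(p-d)\env.$$
This is a tropical polynomial unless $p-d$ has no affine minorant, in which case the division is called \emph{trivial}.

We record two consequences. First, $(p\wedge d)\env=Q(p+d,p\vee d)$. If $p,d$ are homogeneous and their Newton polytopes meet, then this polynomial is homogeneous and, by \eqref{eq:minorants},
\begin{equation}
\Newt\big((p\wedge d)\env\big)=\Newt(p)\cap\Newt(d).
\label{eq:intersection}
\end{equation}
Second, the sum of a term $(\bld a,b)$ of $Q(p,d)$ and any term of $d$ lies in $\mathcal M(p)$. Since $b$ cannot be increased, one of these sums lies in $\ENewt(p)$. Hence
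\begin{equation}
\|Q(p,d)\|\le\|p\|+\|d\|.
\label{eq:norm}
\end{equation}

A \emph{formula} is built from linear inequalities with integer coefficients by conjunction, disjunction, negation and quantifiers over $\RR$. Its length is counted in bits. The true sentences form the \emph{theory of real addition}. An \emph{alternating machine} is a Turing machine with existential and universal states \cite{CKS}. The class $\AEXP$ consists of the problems that such machines solve in time $2^{\mathrm{poly}}$ with polynomially many alternations. It contains NEXP, and the theory of real addition is complete for it under polynomial-time reductions \cite{Ber}.

\section{Division Programs: Definition and Characterization}
\label{sec:main}

\begin{definition}
A \emph{division program} of size $s$ in $N$ variables is a sequence $p_1,\dots,p_s$. Each $p_i$ is one of $0,1,x_1,\dots,x_N$, or is
$$p_j\vee p_k,\qquad p_j+p_k,\qquad\text{or}\qquad Q(p_j,p_k),$$
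with $j,k<i$. The program is \emph{proper} if no division is trivial, and then its output is $p_s$. It \emph{computes} a polynomial $p$ in $n\le N$ variables if $p_s(x_1,\dots,x_N)=p(x_1,\dots,x_n)$ on all of $\RR^N$. We denote by $\Div(p)$ the least size of a proper program in $n+3$ variables that computes $p$.
\end{definition}

A program has no real parameters in which information could be hidden. In a fixed number of variables, it is specified by $O(s\log s)$ bits.

We compare $\Div(p)$ with two measures that do not involve tropical algebra. Fix a universal alternating machine $U$ with two inputs $\pi,w$. After a suitable prefix is attached to $\pi$, it simulates any given alternating machine with polynomial overhead in time and $O(1)$ additional alternations.

\begin{definition}
Let $p$ have rational coefficients.
\begin{itemize}
\item[(a)] $\Def(p)$ is the least length of a formula that defines the epigraph $\{(\bld x,z):z\ge p(\bld x)\}$.
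\item[(b)] $\Alt(p)$ is the least integer $s\ge2$ for which there is a string $\pi$ of at most $s\log s$ bits with the following properties. For every $w$, all branches of $U(\pi,w)$ halt within $2^s$ steps and $s$ alternations. Every accepted $w$ has at most $2^s$ bits and encodes a rational vector $(\bld a,b)$. Finally, $p(\bld x)$ is the maximum of $\bld a^T\bld x+b$ over the accepted vectors.
\end{itemize}
\end{definition}

The measure $\Alt$ is an alternating variant of Levin's time-bounded Kolmogorov complexity \cite{Lev}. Running time is charged only through its logarithm. Put $\nu(p)=\lceil\log(2+\|p\|)\rceil$.

\begin{theorem}
\label{thm:main}
There is a constant $C$ such that the following hold for every $n\ge1$ and every tropical polynomial $p$ with rational coefficients in $n$ variables.
\begin{itemize}
\item[(a)] $\Div(p)\le C(\Alt(p)+\nu(p)+n)$.
\item[(b)] $\Alt(p)\le C(\Def(p)+n)$.
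\item[(c)] If a proper program of size $s$ in $N$ variables computes $p$, then $\nu(p)\le s+2$, $\Alt(p)\le CN^2s$ and $\Def(p)\le(Ns+2)^C$.
\end{itemize}
Consequently, $\Div(p)+n$ and $\Def(p)+\nu(p)+n$ are bounded by polynomials in each other, and for fixed $n$,
$$\Div(p)=\Theta\big(\Alt(p)+\nu(p)\big).$$
\end{theorem}
\textit{Proof:} See Appendices~\ref{app:mainA} and~\ref{app:mainB}.

\begin{remark}
By (a) and (c), using more than three auxiliary variables saves at most a polynomial amount. Auxiliary variables cannot be dropped altogether, as a comparison of Theorem~\ref{thm:complexity}(a) with Corollary~\ref{cor:separation} shows.
\end{remark}

\begin{example}[Traveling salesman polynomial]
Give each of the $n$ edges of a complete graph a variable, and let $p$ be the largest weight of a Hamiltonian cycle. Its terms can be recognized in polynomial time, so $\Alt(p)=O(\log n)$. Since $p$ depends on every variable, $\Div(p)=\Theta(n)$. The same argument applies to the tropical permanent. Without division, both polynomials need size exponential in $\sqrt n$ \cite{JS}. With exact divisions only, programs of polynomial size for $p$ would give $\mathrm{NP}\subseteq\mathrm{P/poly}$.
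\end{example}

\section{An Exact Construction of Short Programs}
\label{sec:construction}

\subsection{Eliminating Variables}

The starting point is that one division can minimize over a variable.

\begin{proposition}
\label{prop:elim}
Let $L:\RR^N\to\RR^r$ be a surjective affine map and $f$ a tropical rational function on $\RR^N$. Let $e\le h$ be tropical polynomials on $\RR^r$ with $e\circ L\le f$. Then
$$\big(f\wedge(h\circ L)\big)\env=e\circ L$$
in each of the following cases.
\begin{itemize}
\item[(a)] $e(\bld u)=\inf\{f(\bld x):L(\bld x)=\bld u\}$ for all $\bld u$.
\item[(b)] $r=1$, $e$ is not affine, $h-e$ is bounded, and for each breakpoint $u$ of $e$ there is an $\bld x$ with $L(\bld x)=u$ and $f(\bld x)=e(u)$.
\end{itemize}
\end{proposition}
\textit{Proof:} See Appendix~\ref{app:elim}.

In case (a), we may always take $h(\bld u)=K(1+\sum_i|u_i|)$ with $K\ge\|e\|$.

\begin{example}[Division performs ordinary multiplication]
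For $|c|\le1$ and any $u$,
\begin{equation}
\inf_x\,(cx+|x-u|)=cu.
\label{eq:mult}
\end{equation}
Let $|c'|\le1$, $f=cx+|x-c'y|$ and $h=1+|y|$. Then $Q(f+h,f\vee h)=cc'y$. Similarly, $\inf_x(x+|2x-y|)=y/2$. Repeated squaring now produces the slope $2^{-2^k}$ in $O(k)$ steps. This amplifies the observation in \cite{KM} that division does not preserve integer coefficients.
\end{example}

It is convenient to work in a more permissive model. The entries of an \emph{extended program} are tropical rational functions. The operations are $+$, $-$, $\vee$, $\wedge$, and $f\mapsto f\env$ whenever $f\env$ is finite. The inputs have the form $c$ or $cx_j$. Here $c$ comes from a list of \emph{constants}, generated from $1$ by the four ordinary arithmetic operations. The size counts both entries and constants. An extended program is \emph{plain} if its only inputs are $0$, $1$ and the variables.

\begin{proposition}
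\label{prop:extended}
The following translations take polynomial time and keep the set of variables.
\begin{itemize}
\item[(a)] A plain program of size $s$ whose output is a tropical polynomial can be turned into a proper division program of size $O(s)$ with the same output.
\item[(b)] An extended program of size $s$ in at least two variables can be turned into a plain program of size $O(s)$ that computes $\lambda f$ for every entry $f$. Here $\lambda\in(0,1]$ is a single number, and $|\lambda c|\le1$ for every constant $c$.
\end{itemize}
\end{proposition}
\textit{Proof:} See Appendix~\ref{app:extended}.

\subsection{Squaring the Number of Terms}

Let $\sigma(u)=\dist(u,\mathbb Z)$, and define
\begin{align*}
P_m(u)&=\bigvee_{j=-m}^{m-1}\big((2j+1)u-j(j+1)\big),\\
J_m(u)&=P_m(u+\tfrac12)-u-\tfrac12 .
\end{align*}
The polynomial $P_m$ interpolates $u^2$ at the integers of $[-m,m]$. It has $2m$ terms and $\|P_m\|\le m^2$. A direct computation gives, for $|u|\le m-1$,
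\begin{equation}
P_m(u)=u^2+\sigma(u)-\sigma(u)^2,\quad J_m(u)=u^2-\sigma(u)^2 .
\label{eq:PJ}
\end{equation}
Moreover, $P_m(u)\le u^2+\sigma(u)$ for all real $u$. A ReLU network can double the number of pieces of such an interpolant with $O(1)$ neurons \cite{Yar}. Division squares it.

\begin{proposition}
\label{prop:parabola}
For $M=2^{2^k}$, an extended program of size $O(k)$ in two variables computes $P_{2M+1}(x)$.
\end{proposition}
\textit{Proof:} See Appendix~\ref{app:parabola}.

\subsection{Sets of Integers as Tropical Polynomials}

Fix $R=2^{2^k}$ and write $P=P_{2R+1}$. For $A\subseteq[R]$, let $\chi_A$ be the function that equals the indicator of $A$ on $\mathbb Z$ and is affine between consecutive integers. The \emph{table} of $A$ is
$$T_A=P-\chi_A .$$
The slope of $P$ increases by $2$ at each integer of $[-2R,2R]$, and the slope of $\chi_A$ changes by at most $2$ there. So $T_A$ is a tropical polynomial, and $\|T_A\|\le20R^2$.

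\begin{proposition}
\label{prop:sets}
After $O(k)$ preparatory steps, an extended program in two variables can perform each of the following in $O(1)$ steps.
\begin{itemize}
\item[(a)] Compute $T_{[m]}(x)$, for an integer constant $1\le m\le R$.
\item[(b)] Given $T_A(x)$ and $T_B(x)$, compute the table of $A\cup B$, of $[R]\setminus A$, or of
$$(\alpha A+\beta B+\gamma)\cap[R],$$
for integer constants $\alpha,\beta,\gamma$ with $0<|\alpha|,|\beta|\le R$.
\end{itemize}
\end{proposition}
\textit{Proof:} See Appendix~\ref{app:sets}.

Division programs therefore simulate a version of circuits over sets of integers \cite{MW}, on a doubly exponential range. This suffices to run a machine on all its inputs at once.

\begin{proposition}
\label{prop:machine}
Fix an alternating machine $V$ whose input is a string and a positive integer. Given $k\ge2$ and a string $\pi$ of at most $k\log k$ bits, one can construct in time polynomial in $k$ an extended program of size $O(k)$ in two variables with the following property. It computes the table of a set $A\subseteq[R]$, where $2^{2^k}\le R=2^{2^{k+O(1)}}$. Whenever $1\le w<2^{2^k}$ and all branches of $V(\pi,w)$ halt within $2^k$ steps and $k$ alternations, we have $w\in A$ if and only if $V$ accepts $(\pi,w)$.
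\end{proposition}
\textit{Proof:} See Appendix~\ref{app:machine}.

After the constants are removed, a table is only a doubly exponentially small perturbation of a parabola. To prove Theorem~\ref{thm:main}(a), we must recover $p$ from it exactly, at full scale and on all of $\RR^n$. This is done on the side of Newton polytopes. Algorithm~\ref{alg:main} lists the steps, and Appendix~\ref{app:mainA} gives the details.

\begin{algorithm}
\caption{Construction of a Division Program}
\label{alg:main}
\begin{algorithmic}
\item[0:] Input: a string $\pi$ witnessing $\Alt(p)$, and $\nu=\nu(p)$
\item[1:] Encode as a set $A$ the short integer vectors in the cone over the epigraph of $2^{-\nu}p$, and compute $T_A$
\item[2:] Form a nonnegative function that vanishes exactly at these vectors, and take its bi-conjugate
\item[3:] Remove the constants and homogenize the program
\item[4:] Intersect the Newton polytope with a small flat box
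\item[5:] Enlarge the result, one coordinate at a time
\item[6:] Dehomogenize, double $\nu$ times, and return the program
\end{algorithmic}
\end{algorithm}

\section{The Complexity of Repeated Division}
\label{sec:complexity}

The \emph{evaluation problem} asks whether a given division program is proper and has an output that is positive at the origin. If all divisions are known to be exact, they are subtractions, and the problem is solvable in polynomial time.

\begin{theorem}
\label{thm:complexity}
Under polynomial-time reductions, the following hold.
\begin{itemize}
\item[(a)] In one variable, evaluation is PSPACE-complete. The output of a proper program of size $s$ has at most $2^s$ terms.
\item[(b)] In two variables, evaluation is $\AEXP$-complete, and so equivalent to the theory of real addition. The same holds for any larger or unrestricted number of variables. There is a $c>0$ such that every deterministic algorithm needs $2^{cs}$ steps on some two-variable program of size $s$, for infinitely many $s$.
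\item[(c)] In three variables, it is $\AEXP$-hard even to distinguish proper programs with output $0$ from proper programs with output $\max(0,x_3)$.
\end{itemize}
\end{theorem}
\textit{Proof:} See Appendix~\ref{app:complexity}.

\begin{remark}
The time bound in (b) rests on no unproved assumption. By (c), the difficulty is not a matter of high precision. No polynomial-time algorithm approximates the output of every proper three-variable program at $(0,0,1)$ within $1/3$.
\end{remark}

\section{Application to Neural Networks}
\label{sec:nn}

We first compare the two models for exact representation.

\begin{corollary}
\label{cor:separation}
For every $k$, some division program of size $O(k)$ in two variables has an output with more than $2^{2^k}$ terms. Every ReLU network for this function has more than $2^k$ neurons, whatever its depth and real weights. Every program for it with only exact divisions has size greater than $2^k$.
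\end{corollary}
\textit{Proof:} See Appendix~\ref{app:corollaries}.

Next we compare division with other methods of compression. Pruning, quantization, weight sharing and low-rank factorization all produce a short code, from which a decoder rebuilds a network. The following statement covers every decoder.

\begin{corollary}
\label{cor:compression}
Fix a deterministic algorithm. Suppose that, from a code of $\beta\ge2$ bits, it produces in $T$ steps a ReLU network with $n$ inputs, one output, $L$ layers and rational weights. Suppose that the absolute values of the weights and bias of each neuron sum to at most $\omega$. Then the function of the network equals $p-d$, where $\Div(p)+\Div(d)$ is
$$O\Big(\frac{\beta}{\log\beta}+\log T+n+L\log(2+\omega)\Big).$$
\end{corollary}
\textit{Proof:} See Appendix~\ref{app:corollaries}.

When the first summand dominates, the two programs can be written down in $O(\beta)$ bits. In that regime, no compression scheme improves on tropical division by more than a constant factor.

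Finally, the exponential advantage is not limited to specially designed functions.

\begin{corollary}
\label{cor:approx}
Fix a convex Lipschitz function $f$ on $[0,1]^n$. Suppose that its values at points with $k$-bit coordinates can be computed within $2^{-k}$ in time polynomial in $k$. Then, for $0<\varepsilon<1/4$, there is a tropical polynomial $p$ with $|f-p|\le\varepsilon$ on $[0,1]^n$ and
$$\Div(p)=O(\log\log(1/\varepsilon)).$$
If $f$ is strongly convex on some segment, this order is optimal as $\varepsilon\to0$, and every ReLU network with error $\varepsilon$ has $\Omega(\log(1/\varepsilon))$ neurons.
\end{corollary}
\textit{Proof:} See Appendix~\ref{app:corollaries}.

\begin{remark}
These corollaries concern the size of a representation. They do not promise fast inference, and Theorem~\ref{thm:complexity} shows that general programs do not allow it.
\end{remark}

\section{Conclusion}

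Together with maximum and sum, the quotient of \cite{KM} expresses convex piecewise linear functions as succinctly as the first-order theory of real addition. In a fixed dimension, the size of the shortest program is characterized up to a constant factor. Two variables already give the full computational hardness of that theory.

Several questions remain. We do not know whether one auxiliary variable suffices in Theorem~\ref{thm:main}(a). Our programs nest many divisions and pass through extremely thin Newton polytopes. For practical compression, it would be useful to characterize the programs in which either feature is restricted.

\appendix[Proofs of the Results]

\subsection{Proof of Proposition~\ref{prop:elim}}
\label{app:elim}

The tropical polynomial $e\circ L$ lies below $f\wedge(h\circ L)$, and hence below its bi-conjugate. Conversely, an affine minorant of $f\wedge(h\circ L)$ is bounded above on each fiber of $L$. So it has the form $\varphi\circ L$, with $\varphi$ affine, $\varphi\le h$ and $\varphi\circ L\le f$. It remains to show that $\varphi\le e$. In case (a) this is immediate. In case (b), the slope of $\varphi$ lies between the extreme slopes of $e$, because $h-e$ is bounded. Also $\varphi\le e$ at every breakpoint of $e$. Hence $\varphi\le e$ everywhere. \hfill$\square$

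\subsection{Proof of Proposition~\ref{prop:extended}}
\label{app:extended}

(a) Represent each entry as $u-v$, with $u,v$ entries of a division program. Sums are formed componentwise, and negation exchanges $u$ and $v$. Furthermore,
$$(u-v)\vee(u'-v')=\big((u+v')\vee(u'+v)\big)-(v+v')$$
and $(u-v)\env=Q(u,v)-0$. Minima reduce to maxima and negation. A convex output $u-v$ equals $Q(u,v)$.

(b) Call $c\in[-1,1]$ \emph{available} once $cx_1$ has been computed. Apply \eqref{eq:mult} and Proposition~\ref{prop:elim}(a) with $h=1+|y|$, where $y$ is a variable other than the one being eliminated. The choices $u=y$ and $u=1$ produce any $cx_j$ and the constant function $c$. The choice $u=c'y$ multiplies two available numbers. Each of these operations takes $O(1)$ plain steps. The number $1/2$ is available because $\inf_x(x+|2x-y|)=y/2$. Hence $(c\pm c')/2$ is available whenever $c$ and $c'$ are.

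Write each constant as a ratio $u/v$ of available numbers, starting with $1=1/1$. Products and ratios are handled by multiplication, and
$$\frac uv\pm\frac{u'}{v'}=\frac{(uv'\pm u'v)/2}{vv'/2}.$$
Replacing $(u,v)$ by $(uv,v^2)$, we may assume that the constants are $c_i=u_i/v_i$ with $v_i>0$. Put $\lambda=\prod_iv_i$. Prefix and suffix products make all the numbers $\lambda c_i=u_i\prod_{j\ne i}v_j$ available in $O(s)$ steps. Now run the program with every input multiplied by $\lambda$. All operations commute with multiplication by a positive number, so every entry is multiplied by $\lambda$. The translation never evaluates a constant, and takes polynomial time. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:parabola}}
\label{app:parabola}

We first show that a univariate polynomial can be moved and shrunk without being recomputed.

\begin{lemma}
\label{lem:move}
Let $e$ be a univariate tropical polynomial, and let $K\ge\|e\|$ and $\mu\in(0,1]$ be constants. Let $\ell,\ell'$ be nonconstant affine functions that involve at most $r$ variables and whose coefficients are constants. Given $e\circ\ell$, an extended program in at least two variables computes $\mu\,e\circ\ell'$ in $O(r)$ further steps.
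\end{lemma}

\textit{Proof of the lemma:} First let $\mu=1$. If the linear parts of $\ell$ and $\ell'$ are independent, then the infimum of $e\circ\ell+K|\ell-\ell'|$ on the fiber $\ell'=u$ is $e(u)$. So Proposition~\ref{prop:elim}(a) gives $e\circ\ell'$. If they are dependent, pass through a variable that is independent of both.

For general $\mu$, move $e$ to the variable $x$ and compute
$$G=\big((e(x)+K|y-1|)\wedge K(|x|+|y|)\big)\env .$$
The affine minorants of $G$ are the functions $\alpha x+\gamma y+\beta$ with $|\alpha|,|\gamma|\le K$, $\beta\le0$ and $(\alpha,\gamma+\beta)\in\mathcal M(e)$. At $y=\mu$, such a function equals
$$\mu(\alpha x/\mu+\gamma+\beta)+(1-\mu)\beta\le\mu\,e(x/\mu).$$
Equality is attained by taking $\beta=0$ and a suitable term $(\alpha,\gamma)$ of $e$. Thus $G(x,\mu)=\mu\,e(x/\mu)$. Since $G$ is $K$-Lipschitz in $y$, the infimum of $G+K|y-\mu|$ on the fiber $x/\mu=u$ is $\mu\,e(u)$. Proposition~\ref{prop:elim}(a) gives $\mu\,e(x/\mu)$, and the first part moves $\mu e$ to $\ell'$. \hfill$\square$

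We now pass from $M$ to $M^2$ in $O(1)$ steps. Write $P=P_{2M+1}$, $J=J_{2M+1}$, $P'=P_{2M^2+1}$ and $\ell=x+2My$. We have the identity
$$\ell^2=(2M+1)x^2+(4M^2+2M)y^2-2M(x-y)^2.$$
Accordingly, define
\begin{align*}
f_0&=(2M+1)P(x)+(4M^2+2M)P(y)\\&\qquad-2MJ(x-y),\\
f&=f_0+100M^3\big(0\vee(|x|-M)\vee(|y|-M)\big).
\end{align*}
On the square $|x|,|y|\le M$, equations \eqref{eq:PJ} and the inequality $\sigma-\sigma^2\ge\sigma/2$ give
$$f_0\ge\ell^2+\sigma(x)+2M\sigma(y)\ge\ell^2+\sigma(\ell)\ge P'(\ell).$$
The slopes of $P$, $J$ and $P'$ are bounded by $4M+1$, $4M+2$ and $4M^2+1$. So $f_0-P'\circ\ell$ is $100M^3$-Lipschitz in the maximum norm, and $f\ge P'\circ\ell$ on the whole plane.

At the integer points of the square we have $f=\ell^2$. On these points, $\ell$ takes every integer value in $[-2M^2-M,2M^2+M]$. This range includes all breakpoints of $P'$. Proposition~\ref{prop:elim}(b) therefore gives
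$$\big(f\wedge(4M^2+1)|\ell|\big)\env=P'\circ\ell .$$

Suppose that $cP(x)$ has been computed, for a constant $c>0$, and put $c'=c/(4M^2+2M)$. The three multiples of $P$ that occur in $c'f$ have positive factors at most $c$. So Lemma~\ref{lem:move} yields $c'f$, then $c'P'\circ\ell$, and then $c'P'(x)$, in $O(1)$ steps. Start with $M=2$ and repeat $k$ times. Finally, divide all inputs of the program by the accumulated factor. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:sets}}
\label{app:sets}

As preparation, compute $2R\,P(x)$ by rescaling the inputs in Proposition~\ref{prop:parabola}. Lemma~\ref{lem:move} then supplies $WP\circ\ell$ for any constant $0<W\le2R$ and any nonconstant affine $\ell$. Write $J=J_{2R+1}$. For integers $-R\le i\le j\le R$, equations \eqref{eq:PJ} show that the distance from $u$ to $\{i,\dots,j\}$ is
\begin{equation}
\big(|P(u)-J(u)|\wedge\tfrac12\big)\vee(i-u)\vee(u-j).
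\label{eq:dist}
\end{equation}
So $W$ times this distance costs $O(1)$ steps. From $T_A(x)$, Lemma~\ref{lem:move} also gives $\chi_A\circ\ell=P\circ\ell-T_A\circ\ell$.

Intervals and complements follow from
$$\chi_{[m]}(x)=0\vee\big(1\wedge(x+1)\wedge(m-x)\big)$$
and $\chi_{[R]\setminus A}=\chi_{[R]}-\chi_A$. For unions, $T_{A\cup B}\le T_A\wedge T_B\le P$, and the first inequality is an equality on $\mathbb Z$. Proposition~\ref{prop:elim}(b), with $h=P$, gives $(T_A\wedge T_B)\env=T_{A\cup B}$.

Finally, let $\ell=\alpha x+\beta y+\gamma$, $C=\ell(A\times B)\cap[R]$ and $\rho=\dist(\cdot,[R])$. Put
\begin{align*}
g&=\chi_A(x)\wedge\chi_B(y)\wedge\chi_{[R]}(\ell),\\
f&=P(\ell)-\big(0\vee(g-2R\rho(x)-2R\rho(y))\big).
\end{align*}
The function $g-\chi_C\circ\ell$ is nonpositive on $[R]^2$ and is $2R$-Lipschitz in the $1$-norm. Hence $T_C\circ\ell\le f\le P\circ\ell$ everywhere. If $u\in C$, then $f=T_C(u)$ at any point of $A\times B$ with $\ell=u$. If $u\in\mathbb Z\setminus C$, then $T_C(u)=P(u)$, so $f=T_C(u)$ on the whole line $\ell=u$. Proposition~\ref{prop:elim}(b), with $h=P$, gives $f\env=T_C\circ\ell$. Lemma~\ref{lem:move} moves it to $T_C(x)$. \hfill$\square$

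\subsection{Proof of Proposition~\ref{prop:machine}}
\label{app:machine}

Replace the tapes of $V$ by a fixed number $\kappa$ of binary stacks, two of which initially hold the input. Each step changes the state and may push a bit, pop a bit or test for emptiness. On the inputs in the statement, the new machine runs for $2^{k+O(1)}$ steps with $k+O(1)$ alternations. Encode a stack $b_1\dots b_m$, with top $b_m$, by the integer with binary expansion $1b_1\dots b_m$. The input $w$ is regarded as such a code. All configurations reachable from these inputs are then tuples in $[M]^{\kappa+1}$, for some $M=2^{2^{k+O(1)}}\ge2^{2^k}$.

\textit{Relations.} Fix a power of two $r\ge3(\kappa+1)$ and let $R=M^r$. Identify $(u_0,\dots,u_{r-1})\in[M]^r$ with $\sum_iu_iM^i\in[R]$. Put $X_i=M^i[M]$. Let $Z_i$ and $Z_{ij}$ be the sums of the sets $X_l$ over $l\ne i$ and over $l\notin\{i,j\}$, respectively. For $i\ne j$, $b\in\{0,1\}$ and a constant $c\in[M]$, the basic relations correspond to the following sets:
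\begin{align*}
u_i=c:&\quad Z_i+cM^i,\\
u_j=u_i:&\quad (M^i+M^j)[M]+Z_{ij},\\
u_j=2u_i+b:&\quad (M^i+2M^j)[M/2]+Z_{ij}+bM^j .
\end{align*}
If a relation corresponds to $A$, then its existential quantification over $u_i$ corresponds to $((A-X_i)\cap Z_i)+X_i$. Indeed, adding an element of $X_i$ to an element of $Z_i$ causes no carry. By Proposition~\ref{prop:sets}, each basic relation, Boolean operation and quantifier costs $O(1)$ steps.

\textit{Computations.} The transition relation $\bld u\to\bld v$ is a fixed Boolean combination of basic relations. For $\mathsf q\in\{\exists,\forall\}$, let $S^{\mathsf q}_0(\bld u,\bld v)$ say that either $\bld u=\bld v$, or $\bld u$ has type $\mathsf q$ and $\bld u\to\bld v$. As in Savitch's argument \cite{Sav}, let
$$S^{\mathsf q}_{i+1}(\bld u,\bld v)\iff\exists\bld z\,\big(S^{\mathsf q}_i(\bld u,\bld z)\text{ and }S^{\mathsf q}_i(\bld z,\bld v)\big).$$
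Arguments are renamed using equality and quantifiers. For instance, $S(\bld u,\bld z)$ is $\exists\bld v\,(\bld v=\bld z\text{ and }S(\bld u,\bld v))$. So each round costs $O(1)$ steps. After $k+O(1)$ rounds we obtain relations $S^{\mathsf q}$ that cover all runs of the relevant length.

Halting configurations are regarded as having neither type. Let $Y_0$ be the set of accepting halting configurations. Let $Y_{j+1}$ consist of $Y_0$ together with:
\begin{itemize}
\item the existential $\bld u$ such that some non-existential $\bld v$ with $S^\exists(\bld u,\bld v)$ lies in $Y_j$;
\item the universal $\bld u$ such that every non-universal $\bld v$ with $S^\forall(\bld u,\bld v)$ lies in $Y_j$.
\end{itemize}
Consider a configuration reachable from an input as in the statement. Suppose that every branch from it has at most $j$ blocks of existential or universal steps. By induction on $j$, it lies in $Y_j$ exactly when it leads to acceptance. Each $Y_{j+1}$ costs $O(1)$ steps, and $j=k+O(1)$ suffices.

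Let $u_0$ be the coordinate that holds $w$. Require the other coordinates of the configuration to have their initial values, quantify them away, and intersect with $[M]$. This gives $A$.

It remains to generate the code of $\pi$ as a constant. We use Brauer's block method \cite{Bra}. For an integer with $m$ bits, list all integers up to $2^h$, where $h=\lceil\frac12\log m\rceil$, and apply Horner's rule in base $2^h$. This takes $O(m/\log m)$ operations, which is $O(k)$ for $m\le1+k\log k$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}(a)}
\label{app:mainA}

\begin{lemma}
\label{lem:hom}
Let a proper division program of size $s$ have output $q(\bld\xi)$. Then a proper program of size $O(s)$, with one more variable $\tau$, computes a homogeneous polynomial $H$ with $H(\bld\xi,1)=q(\bld\xi)$.
\end{lemma}

\textit{Proof of the lemma:} For each entry $p_i$, we construct a homogeneous $H_i$ with $H_i(\bld\xi,1)=p_i(\bld\xi)$ and $\|H_i\|\le6^i$. Replace the input $1$ by $\tau$, and keep the other inputs, the maxima and the sums. If $p_i=Q(p_j,p_k)$, let $H_i=F\env$, where
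$$F=H_j+4\cdot6^{i-1}\big(0\vee(-\tau)\big)-H_k .$$
Since $F$ is positively homogeneous, $F\env$ is the supremum of its linear minorants. At $\tau=1$ these are minorants of $p_j-p_k$. Hence $H_i(\bld\xi,1)\le p_i(\bld\xi)$.

Conversely, let $(\bld a,b)$ be a term of $p_i$. Then $\bld a^T\bld\xi+b\tau\le F$ for $\tau>0$, and by continuity for $\tau=0$. By \eqref{eq:norm} we have $|b|\le2^i$. So $H_j-H_k-b\tau$ is $4\cdot6^{i-1}$-Lipschitz in $\tau$, and the inequality extends to $\tau<0$. Thus $H_i(\bld\xi,1)=p_i(\bld\xi)$. The bound $\|H_i\|\le6^i$ follows from \eqref{eq:norm}. The successive multiples of $0\vee(-\tau)$ cost $O(1)$ steps each. \hfill$\square$

Let $s=\Alt(p)$, with witness $\pi$, and let $\nu=\nu(p)$. Put $S=s+\nu+n$ and $\hat p=2^{-\nu}p$, so that $\|\hat p\|\le1$. The auxiliary variables are $t,z,\tau$. Write $\bld\xi=(\bld x,t,z)\in\RR^m$, where $m=n+2$.

\textit{Step 1.} Let $E$ be the cone defined by $t\ge0$ and by the inequalities
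\begin{equation}
2^\nu z\ge\bld a^T\bld x+bt,
\label{eq:cone}
\end{equation}
for all accepted $(\bld a,b)$. It is the closure of the cone over the epigraph of $\hat p$, placed at $t=1$. After clearing denominators, the coefficients in \eqref{eq:cone} have $2^{O(S)}$ bits. By Cramer's rule \cite[Ch.~10]{Sch}, $E$ is generated by integer vectors with entries of absolute value less than $B$, where $B=2^{2^l}$ and $S\le l=O(S)$. Put
$$\Lambda=\{-B,\dots,B-1\}^m,\qquad Z=E\cap\Lambda .$$
Then $Z$ contains $\bld0$ and generates $E$. With $W=(2B)^m$, encode the points of $\Lambda$ by
$$\ell(\bld\xi)=W+\sum_{i=1}^m(2B)^{i-1}(\xi_i+B).$$

A fixed alternating machine can decide whether $\bld\xi\in Z$, given $(\pi,s,\nu,n,l)$ and $\ell(\bld\xi)$. It checks that $t\ge0$ and universally chooses a string of at most $2^s$ bits. If the string encodes a vector that violates \eqref{eq:cone}, it verifies that $U$ rejects the string. To do so, it runs $U$ with the two types of states, and the two outcomes, exchanged. All this takes time $2^{O(S)}$ and $O(S)$ alternations. Proposition~\ref{prop:machine} gives an extended program of size $O(S)$ for a table $T_A$, with $R\ge2W$, such that
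$$\ell(\bld\xi)\in A\iff\bld\xi\in Z\qquad(\bld\xi\in\Lambda).$$

\textit{Step 2.} By \eqref{eq:dist} and Lemma~\ref{lem:move}, $O(m)$ further steps compute
$$g(\bld\xi)=1-\chi_A(\ell(\bld\xi))+W\dist(\bld\xi,\Lambda),$$
where distances are taken in the $1$-norm. Clearly $g=0$ on $Z$. Let $\bld\eta\in\Lambda$ be nearest to $\bld\xi$, at distance $\epsilon$. Since $\chi_A\circ\ell$ is $(W-1)$-Lipschitz,
$$g(\bld\xi)\ge1-\chi_A(\ell(\bld\eta))+\epsilon .$$
If $\bld\eta\in Z$, then $\dist(\bld\xi,Z)\le\epsilon\le g(\bld\xi)$. Otherwise $g(\bld\xi)\ge1+\epsilon$, while $\dist(\bld\xi,Z)\le Bm+\epsilon$. In both cases,
\begin{equation}
g(\bld\xi)\ge c\,\dist(\bld\xi,Z),\qquad c=1/(Bm).
\label{eq:growth}
\end{equation}
Compute $g\env$, and include the functions $c\xi_i$ among the inputs.

\textit{Step 3.} Proposition~\ref{prop:extended} gives a division program of size $O(S)$ for $G=\lambda g\env$. It also gives a plain program of size $O(S)$ for all the functions $\delta\xi_i$, where $\delta=\lambda c\in(0,1]$. From now on we use only plain steps. For $\|\bld\alpha\|_\infty\le\delta$, we claim that
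\begin{equation}
(\bld\alpha,0)\in\mathcal M(G)\iff\bld\alpha^T\bld\xi\le0\text{ for all }\bld\xi\in E.
\label{eq:polar}
\end{equation}
The forward implication holds because $G=0$ on $Z$, and $Z$ generates $E$. For the converse, \eqref{eq:growth} gives $\bld\alpha^T\bld\xi\le\delta\dist(\bld\xi,Z)\le\lambda g(\bld\xi)$ for all $\bld\xi$.

Apply Lemma~\ref{lem:hom} to $G$ to obtain $H(\bld\xi,\tau)$. By \eqref{eq:minorants}, $\mathcal M(G)$ is $\Newt(H)$ extended downwards in the last coordinate. Since $G(\bld0)=0$, this coordinate is nonpositive on $\mathcal M(G)$. Hence $(\bld\alpha,0)\in\Newt(H)$ if and only if $(\bld\alpha,0)\in\mathcal M(G)$.

\textit{Step 4.} The homogeneous polynomial
$$H'=\sum_{i=1}^n|\delta x_i|+|\delta t|-\delta z$$
has Newton polytope $\delta([-1,1]^{n+1}\times\{-1\}\times\{0\})$. The inequality $\bld a^T\bld x+bt-z\le0$ holds on $E$ exactly when $(\bld a,b)\in\mathcal M(\hat p)$. So Step 3 gives
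$$\Newt(H)\cap\Newt(H')=\delta\big(Y\times\{-1\}\times\{0\}\big),$$
where $Y=\mathcal M(\hat p)\cap[-1,1]^{n+1}$. Define
$$h(\bld x,t)=\max_{(\bld a,b)\in Y}(\bld a^T\bld x+bt).$$
The set $Y$ contains all terms of $\hat p$. Thus $h(\bld x,1)=\hat p(\bld x)$ and $\|h\|\le1$. By \eqref{eq:intersection},
$$(H\wedge H')\env+\delta z=h(\delta\bld x,\delta t).$$

\textit{Step 5.} We remove the factors $\delta$ one at a time. Suppose that the current function is $e(\delta v,\bld w)$. Here $v$ is one of $x_1,\dots,x_n,t$, the tuple $\bld w$ lists the others, and $\|e\|\le1$. Then
\begin{equation}
\begin{aligned}
\inf_v\big(e(\delta v,\bld w)+|\delta v-z|\big)&=e(z,\bld w),\\
\inf_z\big(e(z,\bld w)+|z-v|\big)&=e(v,\bld w).
\end{aligned}
\label{eq:amplify}
\end{equation}
Proposition~\ref{prop:elim}(a) computes each infimum. As the upper bound required there, take $1$ plus the sum of the absolute values of the remaining variables. This bound is obtained by one subtraction from a precomputed total. So $O(n)$ steps produce $h(\bld x,t)$.

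\textit{Step 6.} In the same way, compute $\inf_t(h(\bld x,t)+|t-1|)=\hat p(\bld x)$. Doubling $\nu$ times gives $p$. The total size is $O(S)$, and Proposition~\ref{prop:extended}(a) completes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}(b) and (c)}
\label{app:mainB}

The next lemma is due to Ferrante and Rackoff \cite{FR}. We recall the argument because we need the dependence on the number of variables.

\begin{lemma}
\label{lem:FR}
Let $\phi$ be a prenex formula with $k$ variables in total and coefficients bounded by $H\ge1$. The set it defines is a Boolean combination of linear inequalities with integer coefficients bounded by $(2H)^{2^k}$. If $\phi$ is a sentence, an alternating machine decides it with $k+O(1)$ alternations, in time polynomial in $2^k$ and the length of $\phi$.
\end{lemma}

\textit{Proof of the lemma:} Order the variables as $v_1,\dots,v_k$, with the free ones first and the others in quantifier order. Put $H_k=H$ and $H_{i-1}=2H_i^2$. Let $\mathcal L_i$ be the set of affine forms in $v_1,\dots,v_i$ with integer coefficients bounded by $H_i$. Call two points of $\RR^i$ equivalent if each form of $\mathcal L_i$ has the same sign at both.

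The order of the roots in $v_i$ of two forms of $\mathcal L_i$ is decided by the sign of a form of $\mathcal L_{i-1}$. So, if two points of $\RR^{i-1}$ are equivalent, every extension of one to $\RR^i$ is equivalent to an extension of the other. By downward induction, the truth of the subformula with free variables $v_1,\dots,v_i$ depends only on the equivalence class. This proves the first claim.

It also lets us restrict $v_i$ to the roots, the midpoints of two roots, and the roots plus or minus one. Write the chosen values over a common denominator. Each new choice multiplies the largest integer involved by at most $2kH_i^2$. A machine can therefore make these choices alternately and evaluate the quantifier-free part within the stated time. \hfill$\square$

Suppose that a prenex formula $\phi(\bld x,z)$, with $k$ variables and length $|\phi|$, defines the epigraph of $p$. Every facet of the epigraph lies on one of the hyperplanes in Lemma~\ref{lem:FR}. So the terms of $p$ have length polynomial in $2^k$ and $|\phi|$. Let a machine accept those rational vectors $(\bld a,b)$ within this length bound for which
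$$\forall\bld x\,\forall z\,\big(\phi(\bld x,z)\Rightarrow\bld a^T\bld x+b\le z\big).$$
The accepted vectors are minorants of $p$ and include all its terms. By Lemma~\ref{lem:FR}, the machine needs time polynomial in $2^k$ and $|\phi|$, and $O(k)$ alternations. Taking $\pi$ to encode $n$ and a shortest defining formula proves (b).

For (c), inequality \eqref{eq:norm} gives $\|p\|\le2^s$. We will construct from the program, in polynomial time, a prenex formula for the epigraph with $O(N^2s)$ variables. This bounds $\Def(p)$. It also bounds $\Alt(p)$ by the preceding paragraph, since $\pi$ need only encode $n$, $N$ and the program, in $O(s\log(s+N))$ bits.

Let $\bar p_i(\bld x,t)$ be the maximum of $\bld a^T\bld x+bt$ over the terms of $p_i$, and put
$$E_i=\{(\bld x,t,z):t\ge0,\ z\ge\bar p_i(\bld x,t)\}\subseteq\RR^{N+2}.$$
For inputs, these sets are explicit. If $p_i=p_j\vee p_k$, then $E_i=E_j\cap E_k$. If $p_i=p_j+p_k$, then $(\bld x,t,z)\in E_i$ exactly when some $z'$ has $(\bld x,t,z')\in E_j$ and $(\bld x,t,z-z')\in E_k$. If $p_i=Q(p_j,p_k)$, let $F$ be the set of $(\bld x,t,z)$ with $t\ge0$ and
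$$\forall z'\,\big((\bld x,t,z')\in E_k\Rightarrow(\bld x,t,z+z')\in E_j\big).$$
This is the closure of the cone over the epigraph of $p_j-p_k$. It is a finite union of polyhedral cones, so its convex hull is closed. The epigraph of $p_i$ is the closed convex hull of the epigraph of $p_j-p_k$. Hence the convex hull of $F$ is $E_i$. By Carath\'eodory's theorem, $E_i$ is the set of sums of $N+2$ elements of $F$. In every case, $E_i$ has a definition with $O(N^2)$ variables and $O(N)$ references to earlier sets.

Direct substitution would give a formula of exponential length, so we use the abbreviation device of \cite{FiR}. We define $\Theta_i(g,\bld w,\beta)$ to say that $g\in\{1,\dots,i\}$ and that $\beta\in\{0,1\}$ is the truth value of $\bld w\in E_g$. Start with $\Theta_0$ false. For $g\ne i$, refer to $\Theta_{i-1}$. For $g=i$, use the definition of $E_i$ or its negation, according to $\beta$. Push negations down to the atoms. Express membership in an earlier set by $\Theta_{i-1}(\cdot,\cdot,1)$, and non-membership by $\Theta_{i-1}(\cdot,\cdot,0)$.

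In prenex form, the quantifier-free part $\psi$ now has only positive occurrences $\Theta_{i-1}(\bld y_1),\dots,\Theta_{i-1}(\bld y_r)$, with $r=O(N)$. Let $\psi'$ be obtained by replacing the $l$-th occurrence with $c_l>0$. Then $\psi$ is equivalent to
$$\exists c_1\dots c_r\,\forall\bld y\,\big(\psi'\text{ and }(\zeta\Rightarrow\Theta_{i-1}(\bld y))\big),$$
where $\zeta$ is the disjunction over $l$ of ``$c_l>0$ and $\bld y=\bld y_l$''. This formula contains $\Theta_{i-1}$ only once. So $\Theta_s$ has polynomial length and $O(N^2s)$ variables. Setting $g=s$, $\beta=1$, $t=1$ and the auxiliary variables to zero defines the epigraph of $p$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:complexity}}
\label{app:complexity}

(a) Let $f=p-d$ be univariate, and let $u$ be a breakpoint of $q=f\env$. Then $q(u)=f(u)$. Otherwise, a supporting line of $q$ at $u$ with an intermediate slope could be raised while staying below $f$. It follows that the slope of $f$ increases at $u$, so $u$ is a breakpoint of $p$. Thus $q$ has at most as many terms as $p$. The number of terms of a maximum or a sum is at most the total for its arguments. This gives the bound $2^s$.

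For membership in PSPACE, represent each entry by its list of terms, written as unreduced fractions. An affine function is a minorant of $f$ exactly when two conditions hold. Its slope must be at least that of $f$ near $-\infty$ and at most that of $f$ near $+\infty$. It must also lie below $f$ at $0$ and at the breakpoints of $p$ and $d$. The first condition detects trivial divisions, and the terms of $q$ are the vertices of this planar system of inequalities.

Consequently, for each of the three operations, a new coefficient is obtained from $O(1)$ old ones by $O(1)$ arithmetic operations. All lists therefore have length $2^{O(s)}$ in bits. A new list can be produced in space logarithmic in that length. Enumerate the candidates, test the inequalities, and discard repetitions and candidates dominated by a convex combination of two others. Composing $s$ such procedures, with bits recomputed on demand, takes polynomial space.

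For hardness, consider a quantified Boolean formula $\mathsf q_kb_k\dots\mathsf q_1b_1\,\psi(b_1,\dots,b_k)$. Write $t=x+2^k$, and let $V_i$ be the set of points $2^i+\sum_{j>i}b_j2^j$. The functions $\rho_i=\dist(t,V_i)$ satisfy $\rho_k=|x|$ and $\rho_i=|\rho_{i+1}-2^i|$. Put $\clip(u)=0\vee(u\wedge1)$. The digit of $2^j$ in an integer $t\in[2^{j+1}]$ is $\clip(t-2^j+1)$. So a plain program can extract digits and simulate Boolean circuits. In polynomial size, it computes functions $g,f_0$ with $g=t^2$ on $[2^{k+1}]$ and $f_0=\psi$ on $V_0$. Both $g$ and $g+f_0$ are $K_0$-Lipschitz, for some integer $K_0=2^{\mathrm{poly}}$.

Let $K_i=13^iK_0$ and $I_i[f]=(f+2K_i\rho_i)\env$. Suppose that $f$ is $K_i$-Lipschitz and that its values on $V_i$ form a convex sequence. The linear interpolant of these values, extended affinely, is then convex and lies below $f+2K_i\rho_i$. So $I_i[f]$ equals this interpolant on the convex hull of $V_i$. Also, $I_i[f]$ is $3K_i$-Lipschitz. Define
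$$f_{i+1}=\clip\big(2I_i[g+f_i]-2I_i[g]-\theta\big),$$
where $\theta=0$ if $\mathsf q_{i+1}=\exists$, and $\theta=1$ otherwise. Each point of $V_{i+1}$ is the midpoint of the two consecutive points of $V_i$ given by $b_{i+1}=0,1$. By induction, $g+f_i$ is $K_i$-Lipschitz and convex on $V_i$, and $f_i$ gives on $V_i$ the truth value of $\mathsf q_ib_i\dots\mathsf q_1b_1\psi$. The value of $I_k[f_k]$ at $x=0$ is thus the truth value of the whole formula. Integer multiples are formed by doubling, so the program has polynomial size. Now apply Proposition~\ref{prop:extended}(a).

(b) The formula $\Theta_s$ of Appendix~\ref{app:mainB} can be written for any program. At the first trivial division, the closed convex hull of the epigraph of $p_j-p_k$ is the whole space. The set defined there is then the half-space $t\ge0$. So the program is proper exactly when each $E_i$ omits some point $(\bld0,1,z)$. In that case, its output is positive at the origin exactly when $(\bld0,1,0)\notin E_s$. These conditions form a sentence of polynomial length. By Lemma~\ref{lem:FR}, evaluation is in $\AEXP$.

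For hardness, take a language in $\AEXP$ and an instance $\pi$. Apply Proposition~\ref{prop:machine}, with $k$ polynomial in $|\pi|$, to a machine for the language that ignores $w$. Let $\theta=\chi_A(1)\in\{0,1\}$ be the answer. Since $P(1)=1$, we have $T_{[R]\setminus A}(1)=\theta$. Hence
$$\big((T_{[R]\setminus A}(x+1)+20R^2|x|)\wedge1\big)\env=\theta .$$
Proposition~\ref{prop:extended} gives a proper two-variable division program of size $O(k)$ with constant output $\lambda\theta$. This proves hardness.

By the time hierarchy theorem, some language is decidable in time $2^{O(m)}$ but not in time $O(2^m)$, where $m$ is the input length. For this language the programs above have size $O(m)$. The lower bound on time follows.

(c) Apply Lemma~\ref{lem:hom} to the last program, with $\tau=x_3$. Then $\Newt(H)$ is a segment or a point on the third axis, with highest point $\lambda\theta\in[0,1]$. By \eqref{eq:intersection},
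$$\big((H\vee0)\wedge(0\vee\tau)\big)\env=\theta\,(0\vee\lambda\tau).$$
The function $\lambda\tau$ can be computed as in Appendix~\ref{app:extended}. Now \eqref{eq:amplify}, with $x_1$ as the spare variable, gives $\theta\,(0\vee\tau)$. \hfill$\square$

\subsection{Proofs of the Corollaries}
\label{app:corollaries}

\textit{Corollary~\ref{cor:separation}.} Propositions~\ref{prop:extended} and~\ref{prop:parabola} give a program of size $O(k)$ for a positive multiple of $P_{2M+1}$, where $M=2^{2^k}$. This polynomial has $4M+2$ terms. A ReLU network with $m$ neurons is affine on the inputs that share an activation pattern. So its pieces come from at most $2^m$ affine functions. The same holds for a program with $m$ maxima in which all divisions are subtractions. \hfill$\square$

\textit{Corollary~\ref{cor:compression}.} We use the decomposition of \cite{ZNL}, starting from $\bld x=\bld x-\bld0$. Suppose that a layer has values $\bld u-\bld v$. Split the next weight matrix into its positive and negative parts $\bld W^+,\bld W^-$. The next preactivations are $\bld u'-\bld v'$, where
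$$\bld u'=\bld W^+\bld u+\bld W^-\bld v+\bld b,\qquad\bld v'=\bld W^-\bld u+\bld W^+\bld v.$$
The next values are $(\bld u'\vee\bld v')-\bld v'$. This expresses the output as $p-d$, with $\|p\|,\|d\|\le(1+\omega)^L$.

Choosing one argument of each maximum gives an affine minorant of $p$, and $p$ is the maximum of these minorants. Their coefficients have $T^{O(1)}$ bits. A machine can run the decoder, guess the choices, and accept the resulting vector. Hence $\Alt(p)=O(\beta/\log\beta+\log T)$, and likewise for $d$. Apply Theorem~\ref{thm:main}(a). \hfill$\square$

\textit{Corollary~\ref{cor:approx}.} Constants may depend on $f$ and $n$. Choose an integer $K$ that exceeds by at least one the absolute values of all coefficients of supporting affine functions of $f$ at interior points. Let $\eta=2^{-k}$, and let $\tilde f$ be the computed values of $f$ on the grid of mesh $\eta$. Accept $(\bld a,b)$ if its entries are multiples of $\eta$ bounded by $K$, and $\bld a^T\bld x+b\le\tilde f(\bld x)$ at every grid point. This takes one universal block and time polynomial in $k$, and $\pi$ need only encode $k$. So the resulting polynomial $p$ has $\Alt(p)=O(\log k)$ and $\nu(p)=O(1)$.

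Every accepted function is at most $f+O(\eta)$ on the cube. For large $k$, every supporting function at an interior point is accepted after it is rounded and lowered by $O(\eta)$. Hence $|f-p|=O(\eta)$. Take $k=\log(1/\varepsilon)+O(1)$ and apply Theorem~\ref{thm:main}(a).

On a segment where $f$ is strongly convex, an affine function is within $\varepsilon$ of $f$ only on a set of length $O(\sqrt\varepsilon)$. Any approximation therefore uses $\Omega(\varepsilon^{-1/2})$ distinct affine functions. A network with $m$ neurons uses at most $2^m$. A polynomial $p$ has at most $2^{2^{\Alt(p)}+1}$ terms, and $\Alt(p)=O(\Div(p))$ by Theorem~\ref{thm:main}(c). Both lower bounds follow. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{MS} D. Maclagan and B. Sturmfels, \emph{Introduction to Tropical Geometry}. American Mathematical Society, 2015.
\bibitem{ZNL} L. Zhang, G. Naitzat, and L.-H. Lim, ``Tropical geometry of deep neural networks,'' in \emph{Proc. ICML}, 2018.
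\bibitem{MCT} P. Maragos, V. Charisopoulos, and E. Theodosis, ``Tropical geometry and machine learning,'' \emph{Proc. IEEE}, vol. 109, 2021.
\bibitem{SM} G. Smyrnis and P. Maragos, ``Tropical polynomial division and neural networks,'' arXiv:1911.12922, 2019.
\bibitem{KM} I. Kordonis and P. Maragos, ``Revisiting tropical polynomial division: Theory, algorithms and application to neural networks,'' arXiv:2306.15157, 2023.
\bibitem{Gri} D. Grigoriev, ``Tropical Newton--Puiseux polynomials,'' arXiv:1704.03842, 2017.
\bibitem{Cro} R. A. Crowell, ``The tropical division problem and the Minkowski factorization of generalized permutahedra,'' arXiv:1908.00241, 2019.
\bibitem{TW} N. M. Tran and J. Wang, ``Minimal representations of tropical rational functions,'' arXiv:2205.05647, 2022.
\bibitem{JS} M. Jerrum and M. Snir, ``Some exact complexity results for straight-line computations over semirings,'' \emph{J. ACM}, vol. 29, 1982.
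\bibitem{FGK} S. Fomin, D. Grigoriev, and G. Koshevoy, ``Subtraction-free complexity, cluster transformations, and spanning trees,'' \emph{Found. Comput. Math.}, vol. 16, 2016.
\bibitem{KKT} P. Kolman, M. Kore\v cek, and H. R. Tiwary, ``Virtual extended formulations from efficient optimization,'' arXiv:2612.21167, 2026.
\bibitem{Tiw} H. R. Tiwary, ``On the hardness of computing intersection, union and Minkowski sum of polytopes,'' \emph{Discrete Comput. Geom.}, vol. 40, 2008.
\bibitem{YZJO} L. Yang, H. Zhang, J.-B. Jeannin, and N. Ozay, ``Efficient backward reachability using the Minkowski difference of constrained zonotopes,'' arXiv:2207.04272, 2022.
\bibitem{BMS} A. Bertoni, G. Mauri, and N. Sabadini, ``A characterization of the class of functions computable in polynomial time on random access machines,'' in \emph{Proc. STOC}, 1981.
\bibitem{CKS} A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer, ``Alternation,'' \emph{J. ACM}, vol. 28, 1981.
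\bibitem{Ber} L. Berman, ``The complexity of logical theories,'' \emph{Theoret. Comput. Sci.}, vol. 11, 1980.
\bibitem{Lev} L. A. Levin, ``Randomness conservation inequalities; information and independence in mathematical theories,'' \emph{Inform. Control}, vol. 61, 1984.
\bibitem{Yar} D. Yarotsky, ``Error bounds for approximations with deep ReLU networks,'' \emph{Neural Networks}, vol. 94, 2017.
\bibitem{MW} P. McKenzie and K. W. Wagner, ``The complexity of membership problems for circuits over sets of natural numbers,'' \emph{Comput. Complexity}, vol. 16, 2007.
\bibitem{Sav} W. J. Savitch, ``Relationships between nondeterministic and deterministic tape complexities,'' \emph{J. Comput. System Sci.}, vol. 4, 1970.
\bibitem{Bra} A. Brauer, ``On addition chains,'' \emph{Bull. Amer. Math. Soc.}, vol. 45, 1939.
\bibitem{Sch} A. Schrijver, \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
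\bibitem{FR} J. Ferrante and C. Rackoff, ``A decision procedure for the first order theory of real addition with order,'' \emph{SIAM J. Comput.}, vol. 4, 1975.
\bibitem{FiR} M. J. Fischer and M. O. Rabin, ``Super-exponential complexity of Presburger arithmetic,'' in \emph{SIAM--AMS Proc.}, vol. 7, 1974.
\end{thebibliography}

\end{document}
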